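\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,amsmath,amssymb}

\def\a{\alpha}
\def\b{\beta}
\def\g{\gamma}
\def\e{\varepsilon}
\def\s{\sigma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{Steering by noise on compact manifolds and a ball-box theorem
for the minimal mean hitting time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SDE on a compact connected manifold in which the control
scales a drift and each of several independent noises. The vector fields
are smooth, time independent and bracket generating. Each noise can be run
alone, and so can the drift, with either sign. We determine the least mean
time needed to hit $y$ from $x$, up to a factor independent of $x$ and $y$.
If the noise fields have no zeros, it is comparable to the first power of
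the Carnot--Carath\'eodory distance. In general it obeys a ball-box theorem
in which a noise field vanishing at the target has weight $1/2$.
Consequently, bounded noise can steer faster than bounded deterministic
controls along the same fields, by an unbounded factor. When there is no
drift, we treat every moment of order $p>1/2$, with weight $1/(2p)$, and we
find the optimal modulus of continuity, up to constants, of the functions
that are semiconvex along each field.\\
\par\textit{Keywords:} Controlled diffusion; Minimum time; Ball-box
theorem; H-J-B equation; Semiconvex function.
\end{abstract}

\section{Introduction}

Zhu \cite{Z} proved the dynamic programming principle for a recursive
control problem on a compact Riemannian manifold, and identified the value
function as a viscosity solution of a Hamilton--Jacobi--Bellman (H-J-B)
equation. Uniqueness was obtained there for parallel noise fields. Gao and
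L\"u \cite{GL} later removed this restriction, for costs of Bolza type.

The state equation of \cite{Z} has a special form: each vector field is
driven by its own Brownian motion, and the controller sets only the
intensity. The controller thus chooses along which flow the state moves,
but not in which direction. How long does it take to bring such a system
exactly to a given point? For deterministic controls the answer is the
Carnot--Carath\'eodory distance, whose balls are described by the ball-box
theorem of Nagel, Stein and Wainger \cite{NSW}. We shall see that noise has
a ball-box theorem of its own. It differs from the classical one only
through the zeros of the noise fields. Nontrivial parallel fields have no
zeros, whereas on a manifold of nonzero Euler characteristic every field
has one.

\vspace{3mm}

Let $M$ be a compact connected Riemannian manifold of dimension $n$ without
boundary, and let $V_0,\dots,V_d$ be smooth, time independent vector fields
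on $M$. Let $W$ be a $d$-dimensional Brownian motion. A control is a
progressively measurable process $v=(v_0,\dots,v_d)$ with values in a
compact set $U\subset\mathbb R^{d+1}$. The state equation is
$$
dX_t=v_0(t)V_0(X_t)\,dt+\sum_{\a=1}^dV_\a(X_t)\circ v_\a(t)\,dW^\a_t,
\qquad X_0=x. \eqno(1.1)
$$
This means that for smooth $\varphi$
$$
d\varphi(X_t)=\Big(v_0V_0\varphi+\frac12\sum_{\a=1}^dv_\a^2V_\a^2\varphi\Big)
(X_t)\,dt+\sum_{\a=1}^dv_\a V_\a\varphi(X_t)\,dW^\a_t .
$$
Our value function is
$$
T_p(x,y)=\inf_vE[\tau_y^p],\qquad \tau_y=\inf\{t\ge0:X_t=y\}.
$$
Write $e_0,\dots,e_d$ for the standard basis of $\mathbb R^{d+1}$. We
assume:

\medskip
(A1) The brackets of $V_0,\dots,V_d$ of length at most $m_0$ span every
tangent space.

(A2) $U$ contains $e_1,\dots,e_d$, and also $\pm e_0$ unless $V_0\equiv0$.

(A3) Either $p=1$, or $p>1/2$ and $V_0\equiv0$.
\medskip

\noindent When $V_0\equiv0$ the index $0$ is omitted everywhere. We put
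$\theta=1/(2p)\in(0,1)$.

Under (A1)--(A3), Theorem 3.1 describes the sublevel sets of
$T_p(\cdot,y)$ up to constants that are uniform in $y$. No assumption of
constant rank is made. At a fixed target the description is short
(Theorem 4.2). Give a noise field the weight $\theta$ if it vanishes at $y$,
give all other fields the weight $1$, and add weights under brackets. Take
brackets $Z_1,\dots,Z_n$ that form a basis at $y$ and whose weights
$w_1,\dots,w_n$ have the least possible sum. Then, for small $z$,
$$
T_p\big(\exp(z_1Z_1+\dots+z_nZ_n)y,\;y\big)\asymp\sum_{j=1}^n|z_j|^{1/w_j}.
\eqno(1.2)
$$
For two rotations of the sphere, (1.2) gives points at distance $s$ whose
minimal mean time is of order $s^{2/3}$, while the deterministic minimal
time is of order $s^{1/2}$ (Example 4.3).

The two weights have a simple origin. To move by a prescribed amount $r$
along a flow, we must wait for a Brownian motion to reach the level $r$.
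With probability of order $r$ it first makes an excursion of size one, so
the cost is of order $r$. But the flow of a field vanishing at $y$ fixes the
target, and its noise need not end at a prescribed level. Using it with
amplitude $r$ then costs only $r^{2p}$. The main work is to show that such
uncorrected random motions suffice for exact steering in all the bracket
directions, and that nothing cheaper exists.

We know of no earlier estimate of this kind. Optimal switching between two
Brownian motions in a square was solved by Mandelbaum, Shepp and Vanderbei
\cite{MSV}; there the fields commute and have no zeros. Stabilization on
compact manifolds by smooth feedback in the drift and the noise is studied
in \cite{E}. The closest result is analytic. Bardi and Dragoni \cite{BD}
proved that bounded functions which are semiconvex along vector fields are
locally Lipschitz for the Carnot--Carath\'eodory distance; see also Magnani
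and Scienza \cite{MS}. In our setting this corresponds to the elementary
bound of Lemma 2.2. Theorem 4.4 replaces that modulus of continuity by the
optimal one.

Several tools are borrowed. We use the scaling charts of \cite{NSW,TW} in
the form given by Stovall and Street \cite{SS}. The reduction of an estimate
to a Liouville theorem by blow-up follows the scheme of Simon \cite{S}. The
extraction of a leading bracket in Lemma 2.3 is in the spirit of Jurdjevic
and Kupka \cite{JK}. Lemma 3.4 is modelled on the relation between the tails
of a martingale and of its quadratic variation \cite{AGY}.

Unless stated otherwise, the positive constants $c,C$ and those implied by
$\asymp$ depend only on $M$, the fields, $U$, $p$ and the integer $m$ fixed
below.

\section{The balls and the upper bound}

Fix an integer $m$ with $\theta m\ge2m_0$. For a word
$I=(\a_1,\dots,\a_k)$ let $|I|=k$ and
$V_I=[V_{\a_1},[\dots,[V_{\a_{k-1}},V_{\a_k}]\dots]]$. Given thresholds
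$\ell_\a\in[0,1]$, define for $\e>0$ the amplitudes and scaled fields
$$
a_\a(\e)=\e\max(\e,\ell_\a)^{\theta-1},\qquad
a_I=a_{\a_1}\cdots a_{\a_k},\qquad Y_I=a_I(\e)V_I. \eqno(2.1)
$$
So $a_\a(\e)$ equals $\e^\theta$ above the threshold and is linear in $\e$
below it. Let $K_y(\e)\subset T_yM$ be the convex hull of the vectors
$\pm Y_I(y)$, $|I|\le m$. By (A1) it is the unit ball of a norm, and this
norm depends continuously on $\e$.

\head{Definition 2.1.} The thresholds $\ell_\a=\ell_\a(y)$ at $y$ are found
as follows. Put $\ell_0=1$ and, provisionally, $\ell_1=\dots=\ell_d=0$. Let
$\e$ decrease from $1$. At the first value of $\e$ for which $Y_\a(y)$ lies
on the boundary of $K_y(\e)$, where $\a\ge1$, reset $\ell_\a$ to this value
and continue. Each threshold is reset at most once.
\medskip

Resetting a threshold does not change the amplitudes at the current scale or
at larger ones. Hence, for $\a\ge1$,
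$$
\begin{array}{ll}
Y_\a(y)\in\operatorname{int}K_y(\e)&\mbox{if }\ \ell_\a<\e\le1,\\[1mm]
Y_\a(y)\in\partial K_y(\e)&\mbox{if }\ \e=\ell_\a>0.
\end{array}\eqno(2.2)
$$

A \emph{chain} is a finite sequence $\g=((\a_1,t_1),\dots,(\a_N,t_N))$ with
real $t_i$. Its length is $\sum|t_i|$. Given $y$ and $\e$, it acts on $M$ by
$$
x\cdot\g=e^{t_NY_{\a_N}}\circ\dots\circ e^{t_1Y_{\a_1}}(x).
$$
Let $\rho_\e(x,x')$ be the infimum of the lengths of the chains with
$x\cdot\g=x'$. We set
$$
B_y(\e)=\{x:\rho_\e(y,x)<1\},\qquad D(x,y)=\inf\{\e>0:x\in B_y(\e)\}.
$$
The distance $\rho=\rho_1$ does not depend on $y$. It is equivalent to the
Carnot--Carath\'eodory distance, and $\rho\le C\dist^{1/m_0}$ \cite{NSW}.
From (2.1) we have $a_\a\le\e^\theta$ and $a_0\le\e$ for all $\e$, and
$a_\a\ge\e$ for $\e\le1$. Moreover, for $R,L\ge1$,
$$
\rho_{R\e}\le R^{-\theta}\rho_\e,\qquad
\{\rho_\e(y,\cdot)<L\}\subset B_y(L^{2p}\e). \eqno(2.3)
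$$
In particular the balls increase with $\e$, and $D\le C\rho$.

Very simple controls will suffice for the upper bound. A \emph{noise move}
keeps $v=e_\a$ until the increment of $W^\a$ leaves an interval $(-r,r')$
with $r,r'>0$. It takes $x$ to $e^{r'V_\a}x$ with probability $r/(r+r')$,
and otherwise to $e^{-rV_\a}x$. A \emph{drift move} keeps $v=e_0$ or
$v=-e_0$ for a fixed time. A \emph{plan} from $x$ to $x'$ chooses each move
according to the outcomes of the earlier ones, and almost surely stops at
$x'$ after finitely many moves. Let $S(x,x')$ be the infimum, over all such
plans, of the $p$-th moment of the duration. Then $T_p\le S$.

Put $\nu=\min(1,1/p)$. Since $\s\mapsto(E\s^p)^\nu$ is subadditive, $S^\nu$
satisfies the triangle inequality. For the same reason, if a bounded number
of moves starting from $x$ has total duration $\s$, then
$$
S(x,x')^\nu\le(E\s^p)^\nu+\big(E\,S(X_\s,x')\big)^\nu. \eqno(2.4)
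$$
Here $X_\s$ takes finitely many values, so no measurable selection is
involved.

\head{Lemma 2.2.} {\it The function $S$ is bounded. For all $y\in M$ and
$\e>0$, if $\rho_\e(x,x')<1$, then
$$
S(x,x')\le C\rho_\e(x,x')\Big(\e+\sup\{S(z,x'):\rho_\e(z,x')<2\}\Big).
\eqno(2.5)
$$
In particular $S\le C\rho$.}

\head{Proof:} Let $s_1$ be one plus the $\rho$-diameter of $M$. Take a chain
of length $s\le s_1$ with $x\cdot\g=x'$, and attempt to follow it. An arc
with $\a_i=0$ is followed by a drift move. For an arc with $\a_i=\a\ge1$,
run the noise $\a$ until the increment of
$\operatorname{sgn}(t_i)W^\a/a_\a$ reaches $|t_i|$ or $-1$. In the first
case go on to the next arc. In the second case the attempt stops and has
failed. The probability of success is at least
$\prod(1+|t_i|)^{-1}\ge e^{-s}$. A failed attempt ends within
$\rho_\e$-distance $s+1$ of $x'$.

Let $\s$ be the duration of the attempt. Measure time in units of $a_\a^2$
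during each noise move, and concatenate the normalized increments above.
This gives a standard Brownian motion, which stays in $[-1,s]$ throughout
the attempt. Its exit time $H$ from this interval satisfies
$$
P(H>t)\le Cs\,t^{-1/2}e^{-ct}.
$$
Indeed, the probability of staying below $s$ up to time $t/2$ is at most
$Cst^{-1/2}$, and the conditional probability of then staying in $[-1,s_1]$
up to time $t$ is at most $Ce^{-ct}$. As $p>1/2$, we get $EH^p\le Cs$. The
noise moves last at most $\e^{2\theta}H$ in total. The drift moves occur
only if $p=1$, and last at most $s\e$. Thus $E\s^p\le Cs\e$.

Take $\e=1$, and after each failure make a new attempt from the current
point, along a chain of length at most $s_1$. This is a plan, and it gives
$S^\nu\le\sum_{k\ge0}(C(1-e^{-s_1})^k)^\nu<\infty$. To get (2.5), apply
(2.4) to a single attempt with $s<1$. It fails with probability at most $s$,
and we may let $s$ tend to $\rho_\e(x,x')$.
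\fin

The improvement from $\rho$ to $D$ rests on a Liouville theorem. Let
$\mathfrak g$ be the free nilpotent Lie algebra of step $m$ with one
generator $\xi_\a$ for each index $\a$, and let $G=\exp\mathfrak g$. Given a
set $F$ of indices, give $\xi_\a$ the weight $1$ if $\a\in F$ and the weight
$\theta$ otherwise. This grades $\mathfrak g$. Let $\delta_R$ be the
automorphism of $\mathfrak g$, and of $G$, that multiplies the elements of
weight $w$ by $R^w$.

\head{Lemma 2.3.} {\it Let $u:G\to[0,\infty)$ be continuous, and suppose
that:

{\rm(a)} for every $g$, the function $t\mapsto u(g\exp t\xi_\a)$ is convex
for all $\a$, and constant for $\a\in F$;

{\rm(b)} $u(\delta_Rg)\le2R$ for all $R\ge1$ and all $g$ in a fixed
neighbourhood of the identity;

{\rm(c)} for each $\b\notin F$ there is
$\zeta_\b\in\xi_\b+\operatorname{span}\{\xi_\a:\a\in F\}
+[\mathfrak g,\mathfrak g]$ such that $u(\exp(t\zeta_\b)g)=u(g)$ for all $t$
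and $g$.

\noindent Then $u$ is constant.}

\head{Proof:} The set $\Gamma=\{h:u(gh)=u(g)\mbox{ for all }g\}$ is a closed
subgroup. Let $\mathfrak h$ be its Lie algebra. Call $Z\in\mathfrak g$ a
convex direction if $t\mapsto u(g\exp tZ)$ is convex for every $g$. The set
of convex directions is closed. It is stable under real multiples, under
$\operatorname{Ad}\Gamma$, and under adding elements of any ideal of
$\mathfrak g$ contained in $\mathfrak h$.

A homogeneous convex direction $Z$ of weight $w>1$ belongs to
$\mathfrak h$. Indeed, take $R=C|t|^{1/w}$ with $C$ large. Then
$\delta_{1/R}(g\exp tZ)$ lies in the neighbourhood in (b) for large $|t|$.
So $u(g\exp tZ)=O(|t|^{1/w})$, and a convex function of sublinear growth on
$\mathbb R$ is constant.

Let $\mathfrak h_s$ be the span of the homogeneous elements of
$\mathfrak h$ of weight at least $s$. We claim that $\mathfrak h_s$ is an
ideal of $\mathfrak g$ for $s\ge1$. We use downward induction through the
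finitely many weights. Thus we may assume that the span $\mathfrak n$ of the
homogeneous elements of $\mathfrak h$ of weight greater than $s$ is an
ideal. Let $Z\in\mathfrak h$ have weight $s$, and suppose that
$[Z,\xi_\a]\notin\mathfrak n$ for some $\a$. Let $j\ge1$ be the largest
integer with $Z'=(\ad Z)^j\xi_\a\notin\mathfrak n$. The element
$$
\sum_{i=0}^j\frac{t^i}{i!}(\ad Z)^i\xi_\a
$$
equals $\operatorname{Ad}(\exp tZ)\xi_\a$ modulo $\mathfrak n$, so it is a
convex direction. Dividing by $t^j$ and letting $t\to\infty$, we see that
$Z'$ is a convex direction. Its weight is greater than $s\ge1$. Hence
$Z'\in\mathfrak h$, and so $Z'\in\mathfrak n$, a contradiction. Therefore
$[\mathfrak h_s,\xi_\a]\subset\mathfrak h_s$ for all $\a$, which proves the
claim.

The subgroup $\exp\mathfrak h_1$ is normal, so $u$ is also invariant under
it on the left. Together with (c), this shows that $u$ is left invariant
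under the one-parameter groups of $\xi_\a$, $\a\in F$, and of $\zeta_\b$,
$\b\notin F$. These elements span $\mathfrak g$ modulo
$[\mathfrak g,\mathfrak g]$, so they generate the nilpotent algebra
$\mathfrak g$.
\fin

\head{Theorem 2.4.} {\it Assume {\rm(A1)--(A3)}. Then $S(x,x')\le C\e$ for
all $y\in M$, $\e>0$ and $x,x'\in B_y(\e)$.}

\head{Proof:} Let $\omega_y(\e)$ be the supremum of $S$ on
$B_y(\e)\times B_y(\e)$. We prove by induction on $j=0,\dots,d+1$ that
$$
\omega_y(\e)\le C_j\e\quad\mbox{whenever}\quad
\#\{\a:\ell_\a(y)>\e\}\le j. \eqno(2.6)
$$
For $j=-1$ the statement is empty. Suppose that it holds for $j-1$ and fails
for $j$.

\smallskip
\emph{Step 1: choice of scales.} There are $y_k,\e_k$ satisfying the
condition in (2.6) such that $\omega_k:=\omega_{y_k}(\e_k)$ has
$\omega_k/\e_k\to\infty$. Increasing $\e_k$ preserves that condition. As $S$
is bounded, we may therefore assume that
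$$
\omega_{y_k}(R\e_k)\le2R\,\omega_k\qquad\mbox{for all }R\ge1, \eqno(2.7)
$$
and we have $\e_k\to0$. Passing to a subsequence, we may assume that
$F=\{\a:\ell_\a(y_k)>\e_k\}$ does not depend on $k$. It contains $0$ if
there is a drift. For $\a\in F$ the induction hypothesis gives
$$
\omega_{y_k}(\e)\le C_{j-1}\e\qquad\mbox{for all }\e\ge\ell_\a(y_k).
\eqno(2.8)
$$
Hence $\omega_k\le C_{j-1}\ell_\a(y_k)$, and so
$\ell_\a(y_k)/\e_k\to\infty$. Choose $x_k,x_k'\in B_{y_k}(\e_k)$ with
$S(x_k,x_k')\ge\omega_k/2$, and put
$$
u_k=S(\cdot,x_k')/\omega_k .
$$
From now on the fields $Y_I$ and the action of chains are those attached to
$y_k$ and $\e_k$. Fix $L\ge1$. By (2.3) and (2.7), $u_k\le2L^{2p}$ on the
set $\{\rho_{\e_k}(y_k,\cdot)<L\}$. Using also (2.5) and the triangle
inequality, we have on this set
$$
|u_k(z)^\nu-u_k(z')^\nu|\le C_L\,\rho_{\e_k}(z,z')^\nu. \eqno(2.9)
$$

\smallskip
\emph{Step 2: passage to the group.} To a chain associate
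$$
[\g]=\exp(t_1\xi_{\a_1})\cdots\exp(t_N\xi_{\a_N})\in G.
$$
Let $|g|$ be the infimum of the lengths of the chains with $[\g]=g$. Then
$|g^{-1}h|$ is a Carnot--Carath\'eodory distance on $G$. It induces the
usual topology, and its closed balls are compact.

Regard $G$ as a subset of the free associative algebra on the $\xi_\a$,
truncated above degree $m$. For an element $g$ of this algebra, let $g(Y)$
be the differential operator obtained by replacing each $\xi_\a$ by $Y_\a$.
Since $a_\a\le\e_k^\theta$, Taylor's formula with iterated integral
remainder gives, for smooth $\varphi$,
$$
\varphi(y_k\cdot\g)=\big([\g](Y)\varphi\big)(y_k)+O(\e_k^{\theta m}),
\eqno(2.10)
$$
uniformly over chains of bounded length. We apply this to the components of
an embedding of $M$ in a Euclidean space. Note that
$\rho_{\e_k}\le\rho/\e_k\le C\dist^{1/m_0}/\e_k$. By the choice of $m$,
$$
\dist(z,z')=O(\e_k^{\theta m})\quad\Longrightarrow\quad
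\rho_{\e_k}(z,z')=O(\e_k). \eqno(2.11)
$$
So two chains of bounded length with the same image in $G$ take $y_k$ to
points at $\rho_{\e_k}$-distance $O(\e_k)$. It follows that, for any chains
$\g,\g'$ of bounded length,
$$
\rho_{\e_k}(y_k\cdot\g,\,y_k\cdot\g')\le|[\g]^{-1}[\g']|+O(\e_k).
$$
By (2.9) and the diagonal argument of Arzel\`a and Ascoli, there are a
subsequence and a continuous function $u\ge0$ on $G$ such that
$$
u_k(y_k\cdot\g)\to u([\g])\quad
\mbox{uniformly over chains of bounded length.} \eqno(2.12)
$$
The points $x_k,x_k'$ are reached from $y_k$ by chains of length less than
one, and $u_k(x_k)\ge1/2$, $u_k(x_k')=0$. Hence $u$ is not constant.

\smallskip
\emph{Step 3: $u$ satisfies the hypotheses of Lemma 2.3.}

(a) Fix $\g$ and $t>0$, and let $z=y_k\cdot\g$. For $\a\ge1$, apply (2.4) at
$z$ to the noise move with interval $(-ta_\a,ta_\a)$. Its duration satisfies
$E\s^p\le Ct^{2p}\e_k=o(\omega_k)$. With $g=[\g]$ we obtain in the limit
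$$
2u(g)\le u(g\exp t\xi_\a)+u(g\exp(-t\xi_\a)).
$$
As $u$ is continuous, this is convexity.

Now let $\a\in F$, possibly $\a=0$. Put $\ell=\ell_\a(y_k)$ and
$z'=e^{tY_\a}z$. Since $a_\a$ is linear below $\ell$, we have
$\rho_\ell(z,z')\le t\e_k/\ell\to0$. Also $z,z'\in B_{y_k}(\ell)$ for large
$k$, by (2.3). We use (2.5) at the scale $\ell$, together with (2.8):
$$
S(z,z')+S(z',z)\le C\,\frac{t\e_k}{\ell}
\big(\ell+\omega_{y_k}(3^{2p}\ell)\big)\le Ct\e_k=o(\omega_k).
$$
Thus $u(g\exp t\xi_\a)=u(g)$.

(b) Fix $R\ge1$. For large $k$ the ratio $a_\a(R\e_k)/a_\a(\e_k)$ equals $R$
if $\a\in F$ and $R^\theta$ otherwise. Take a chain $\g$ of length less than
one and multiply each $t_i$ by the corresponding ratio. The new chain has
image $\delta_R[\g]$, and it takes $y_k$ into $B_{y_k}(R\e_k)$. By (2.7),
$u(\delta_Rg)\le2R$ whenever $|g|<1$.

(c) For $\e_k<\e\le1$, none of the vectors $\pm a_\b(\e)V_\b(y_k)$ with
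$\b\notin F$ is a vertex of $K_{y_k}(\e)$, by (2.2). So this polytope is the
convex hull of the remaining vectors. Letting $\e\downarrow\e_k$, we get for
each $\b\notin F$
$$
Y_\b(y_k)=\sum_Ic_I^k\,Y_I(y_k),\qquad\sum_I|c_I^k|\le1,
$$
where $I$ runs over the letters in $F$ and the words with $2\le|I|\le m$.
Put $\zeta^k=\xi_\b-\sum c_I^k\xi_I$, where $\xi_I$ is the bracket
corresponding to $V_I$. Along a subsequence, $\zeta^k$ converges to an
element $\zeta_\b$ of the form required in (c). The vector field
$\zeta^k(Y)$ vanishes at $y_k$, and the terms lost by truncation contain
more than $m$ factors $Y_\a$. Hence, for fixed $t$ and $g$,
\begin{align*}
\big((\exp(t\zeta^k)g)(Y)\varphi\big)(y_k)
&=\sum_{i=0}^m\frac{t^i}{i!}\big(\zeta^k(Y)^i\,g(Y)\varphi\big)(y_k)
+O(\e_k^{\theta m})\\
&=\big(g(Y)\varphi\big)(y_k)+O(\e_k^{\theta m}).
\end{align*}
Represent $\exp(t\zeta^k)g$ and $g$ by chains of bounded length. Then
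(2.9)--(2.12) give $u(\exp(t\zeta_\b)g)=u(g)$.

By Lemma 2.3, $u$ is constant. This contradicts Step 2 and proves (2.6).
\fin

\section{The lower bound and the ball-box theorem}

We now show that no control does better than the plans of Section 2 by more
than a constant factor.

\head{Theorem 3.1.} {\it Assume {\rm(A1)--(A3)}. Then, uniformly in
$x,y\in M$,
$$
T_p(x,y)\asymp T_p(y,x)\asymp S(x,y)\asymp D(x,y),
$$
and $\dist(x,y)\le CT_p(x,y)$. In particular, for all $y\in M$ and $\e>0$,
$$
B_y(c\e)\subset\{x:T_p(x,y)<\e\}\subset B_y(C\e).
$$}

The proof uses three lemmas. The first identifies the balls with boxes, and
relies on the following result of Stovall and Street
\cite[Theorem 4.7 and Proposition 4.14]{SS}. Let $Y_1,\dots,Y_N$ be smooth
fields spanning every tangent space of $M$, with
$[Y_i,Y_j]=\sum_kc_{ij}^kY_k$. Suppose that
$|Y_1\wedge\dots\wedge Y_n|(y)$ is at least $\mu>0$ times the same quantity
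for any other $n$ of the fields. Then $z\mapsto\exp(\sum_{j\le n}z_jY_j)y$
is a diffeomorphism of a ball $\{|z|<\eta_1\}$ onto an open set, and the
pull-backs of all the $Y_i$ are bounded there in each $C^k$ norm. The radius
$\eta_1$ and these bounds depend only on $M$, $N$, $\mu$ and bounds for the
$Y_i$ and $c_{ij}^k$ in $C^\infty(M)$.

\head{Lemma 3.2.} {\it Let $y\in M$ and $0<\e\le1$. Let $I_1,\dots,I_n$ be
words of length at most $m$ for which
$|Y_{I_1}\wedge\dots\wedge Y_{I_n}|(y)$ is at least $\mu$ times its maximum
over such words. There is $\eta>0$ such that
$$
\Phi(z)=\exp\Big(\eta\sum_{j=1}^nz_jY_{I_j}\Big)y
$$
is a chart on $\{|z|<2\}$, the fields $\Phi^*Y_\a$ are bounded there in each
$C^k$ norm, and
$$
B_y(c\e)\subset\Phi(\{|z|<1\})\subset B_y(\e). \eqno(3.1)
$$
The bounds, $\eta$ and $c$ may depend on $\mu$, but not on $y$ or $\e$.}

\head{Proof:} If $|I|+|J|\le m$, the Jacobi identity expresses $[Y_I,Y_J]$
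as a combination of the $Y_{I'}$ with fixed integer coefficients. Otherwise,
use (A1) to write $[V_I,V_J]=\sum_{|I'|\le m_0}f_{I'}V_{I'}$ with smooth
$f_{I'}$. The coefficient of $Y_{I'}$ in $[Y_I,Y_J]$ is then
$f_{I'}a_Ia_J/a_{I'}$, and $a_Ia_J/a_{I'}\le\e^{\theta m-m_0}\le1$. So the
quoted theorem applies, uniformly in $y$ and $\e$.

In the chart that it provides, $B_y(\e)$ contains a ball about $0$ of
uniform radius. If not, take a sequence of charts for which the largest such
radius tends to zero. We may assume that the words $I_j$ are fixed and that
the pulled back fields converge locally in $C^\infty$. The limit fields are
bracket generating at $0$, because their brackets indexed by the $I_j$ are
the coordinate vectors there. By the usual proof of the Chow--Rashevskii
theorem \cite[Section 3.2]{ABB}, there is an arbitrarily short chain from
$0$ to $0$ for the limit fields at which the endpoint is a submersive
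function of the times $t_i$. For all fields close enough to the limit, the
nearby chains therefore cover a fixed neighbourhood of $0$. This is a
contradiction.

A small $\eta$ now gives the second inclusion in (3.1). Since the fields
$\Phi^*Y_\a$ are bounded, a short chain from $0$ cannot leave the unit ball.
With (2.3) this gives the first inclusion.
\fin

Next we need a function comparable to $|z|$ whose second derivatives along
the fields are bounded below by a multiple of the function itself. The bound
must be uniform even when some fields nearly vanish at the origin.

\head{Lemma 3.3.} {\it Let $Y_1,\dots,Y_d$ be vector fields on $\{|z|<2\}$
with $\|DY_\a\|\le L$. There is a function $f$, smooth away from $0$, such
that
$$
|z|\le f\le(d+1)|z|,\qquad|\nabla f|\le d+1,\qquad
Y_\a^2f\ge-Cf\quad(z\ne0),
$$
where $C$ depends only on $d$ and $L$.}

\head{Proof:} Let $r_\a=|Y_\a(0)|$ and $\kappa=1/(24(d+1)L)$, and put
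$$
f(z)=|z|+\sum_{\a=1}^d\Big(\sqrt{|z|^2+\kappa^2r_\a^2}-\kappa r_\a\Big).
$$
Each summand is convex, is $1$-Lipschitz, and lies between $0$ and $|z|$.
Moreover
$$
Y_\a^2f\ge D^2f(Y_\a,Y_\a)-(d+1)L\,(r_\a+L|z|).
$$
If $|z|\ge\kappa r_\a$, the right side is at least $-C|z|$. If
$|z|<\kappa r_\a$, then $L|z|\le r_\a/2$ and $|Y_\a(z)|\ge r_\a/2$, and the
Hessian of the $\a$-th summand is at least $(3\kappa r_\a)^{-1}$ times the
identity. Hence $D^2f(Y_\a,Y_\a)\ge r_\a/(12\kappa)=2(d+1)Lr_\a$, and
$Y_\a^2f\ge0$.
\fin

Fix $x\ne y$ and a control with $E\tau^p<\infty$, where $\tau=\tau_y$. For
$0<\e\le1$ take the chart of Lemma 3.2 with $\mu=1$, and identify the fields
$Y_\a$ with their pull-backs. Introduce the clocks at scale $\e$:
$$
A^\a_t=\frac1{a_\a(\e)^2}\int_0^tv_\a^2\,ds,\qquad A_t=\sum_{\a=1}^dA_t^\a,
\qquad\Delta_t=\frac1\e\int_0^t|v_0|\,ds,
$$
with $\Delta=0$ if $V_0\equiv0$. The finite variation part of
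$d\varphi(X_t)$ is
$$
\frac12\sum_{\a=1}^dY_\a^2\varphi\,dA^\a_t
+\operatorname{sgn}(v_0)\,Y_0\varphi\,d\Delta_t . \eqno(3.2)
$$
Fix a smooth function $\chi\ge0$ with compact support in the open unit ball
and $\chi(0)=1$. Transport it to $M$ by the chart. There is a uniform
constant $C_1\ge1$ bounding $|Y_0\chi|$ and all the $|Y_\a^2\chi|$. Put
$c_0=1/C_1$ and
$$
q(\e)=P(A_\tau\ge c_0)+E\Delta_\tau .
$$
This number is finite by (A3).

\head{Lemma 3.4.} {\it For $0<\e\le1$ the following hold.

{\rm(i)} If $x\notin B_y(\e)$, then $q(\e)\ge c$.

{\rm(ii)} $\dist(x,y)\le Cq(\e)$.

{\rm(iii)} If $\e=\ell_\b$ for some $\b\ge1$, then
$P(A^\b_\tau\ge s^2)\le Cq(\e)/s$ for $0<s\le1$.}

\head{Proof:} Write $q=q(\e)$. Let $\s_1$ be the first time at which $X$ is
outside $\Phi(\{|z|<1\})$. On $\{\s_1<\tau\}$, apply It\^o's formula to
$\chi(X)$ from time $\s_1$ until $\tau$ or until $A$ has increased by $c_0$,
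whichever comes first. The martingale part has bounded quadratic variation,
and $\chi(X_{\s_1})=0$, $\chi(X_\tau)=1$. So (3.2) gives
$$
P(\s_1<\tau,\ A_\tau<c_0)\le\tfrac12P(\s_1<\tau)+C_1E\Delta_\tau .
$$
Therefore $P(\s_1<\tau)\le2C_1q$. If $x\notin\Phi(\{|z|<1\})$, this says
that $q\ge c$, and all three assertions follow. By (3.1) we have proved (i),
and we may assume that $x\in\Phi(\{|z|<1\})$.

Let $\s=\tau\wedge\s_1\wedge\inf\{t:A_t\ge c_0\}$. Then $P(\s<\tau)\le Cq$.
Put $Z_t=\Phi^{-1}(X_t)$ for $t\le\s$, and $Z^*=\sup_{t\le\s}|Z_t|$. By
Lemma 3.3 and (3.2), for suitable constants $C,C'$ the process
$$
e^{CA_t}f(Z_t)+C'\Delta_t,
$$
stopped at $\s$, is a nonnegative submartingale. To justify this at the
singularity of $f$, stop first when $|Z|\le1/k$ and use dominated
convergence. Since $f(Z_\s)=0$ on $\{\s=\tau\}$, the terminal expectation is
at most $Cq$. Doob's inequality yields
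$$
P(Z^*\ge s)\le Cq/s\qquad\mbox{for all }s>0. \eqno(3.3)
$$
Taking $s=|Z_0|$ gives $|Z_0|\le Cq$, and hence (ii).

For (iii), note that in the chart $K_y(\e)$ contains the coordinate vectors
multiplied by $\pm1/\eta$. By (2.2), $Y_\b(0)$ is on its boundary, so
$|Y_\b(0)|\ge1/(\eta\sqrt n)$. Thus $|Y_\b|\ge c$ on a ball $\{|z|\le s_0\}$
of uniform radius $s_0\le1$. By monotonicity it suffices to treat
$s\le s_0$. By (3.3) we may also assume that $|Z_0|<s$. Let
$\s'=\s\wedge\inf\{t:|Z_t|\ge s\}$. For each $\a\ge1$,
$$
Y_\a^2|z|^2\ge2|Y_\a|^2-C|z||Y_\a|\ge|Y_\a|^2-C|z|^2 .
$$
We have $A_{\s'}\le c_0$, and $|Z_t|\le s\wedge Z^*$ for $t\le\s'$. So
It\^o's formula for $|Z|^2$ gives
$$
EA^\b_{\s'}\le C\,E(s\wedge Z^*)^2+Cs\,E\Delta_\tau\le Csq,
$$
where we integrated (3.3) in the last step. Finally,
$$
P(A^\b_\tau\ge s^2)\le P(\s<\tau)+P(Z^*\ge s)+s^{-2}EA^\b_{\s'}\le Cq/s .
$$
\fin

\head{The proof of Theorem 3.1.} Let $0<\e\le1$. If $A_\tau\ge c_0$, then
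for some $\a\ge1$
$$
\int_0^\tau v_\a^2\,dt\ge\frac{c_0}d\,a_\a(\e)^2. \eqno(3.4)
$$
If $\ell_\a\le\e$, then $a_\a(\e)^2=\e^{1/p}$, and (3.4) forces
$\tau^p\ge c\e$. This has probability at most $CE\tau^p/\e$. If
$\ell_\a>\e$, then $a_\a(\e)=(\e/\ell_\a)a_\a(\ell_\a)$. By Lemma 3.4(iii)
at the scale $\ell_\a$, the probability of (3.4) is at most
$C\ell_\a q(\ell_\a)/\e$. Also $E\Delta_\tau\le CE\tau^p/\e$, by (A3).
Altogether,
$$
\e\,q(\e)\le C\,E\tau^p+C\sum_{\a\ge1:\ \ell_\a>\e}\ell_\a\,q(\ell_\a).
$$
Apply this at the positive thresholds, in decreasing order. After at most
$d$ steps we obtain $\e q(\e)\le CE\tau^p$ for all $0<\e\le1$.

By Lemma 3.4(i), $E\tau^p\ge c\e$ whenever $\e\le1$ and $x\notin B_y(\e)$.
Since $D$ is bounded, $T_p(x,y)\ge cD(x,y)$. Lemma 3.4(ii) with $\e=1$ gives
$\dist(x,y)\le CT_p(x,y)$.

On the other hand $T_p\le S$, and by Theorem 2.4 both $S(x,y)$ and $S(y,x)$
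are at most $CD(x,y)$. Hence $T_p(x,y)\asymp S(x,y)\asymp D(x,y)$ and
$T_p(y,x)\le CT_p(x,y)$. Exchanging $x$ and $y$ completes the proof.
\fin

\head{Remark 3.5.} For $0<p<1/2$ the zeros play no role: under (A1), (A2)
and $V_0\equiv0$ one has $T_p\asymp\rho^{2p}$. For the upper bound, follow a
chain of length $s$ for the fields $V_\a$ without ever giving up. The
duration has the law of $s^2H_1$, where $H_1$ is the Brownian hitting time
of the level $1$, and $EH_1^p<\infty$. For the lower bound, note that
Lemmas 3.2 and 3.4(i) do not use (2.2), and that without drift the latter
needs only $\tau<\infty$. Apply them with $\theta=1/2$ and all thresholds
equal to one, so that $a_\a=\e$. They give $P(\tau\ge c\e^2)\ge c$ for
$\e=\min(1,\rho(x,y))$. We do not treat the borderline case $p=1/2$.

\section{The zeros of the noise fields and the subsolutions of the H-J-B
equation}

We first relate the thresholds to the zeros.

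\head{Lemma 4.1.} {\it Let $\a\ge1$. If $V_\a(y)=0$, then $\ell_\a(y)=0$. In
general $\ell_\a(y)^{1-\theta}\ge c|V_\a(y)|$.}

\head{Proof:} The first claim holds because $0$ is interior to $K_y(\e)$.
For the second we may assume that $\ell_\a<1$. Let $\ell_\a<\e\le1$. For a
small fixed $t\in(0,1)$, the point $x=\exp(t\e^\theta V_\a)y$ lies in
$B_y(\e)$ and satisfies $\dist(x,y)\ge c\e^\theta|V_\a(y)|$. By Theorem 3.1,
$\dist(x,y)\le C\e$. Now let $\e\downarrow\ell_\a$.
\fin

\head{Theorem 4.2.} {\it Assume {\rm(A1)--(A3)}.

{\rm(i)} If none of $V_1,\dots,V_d$ has a zero, then $T_p\asymp\rho$ on
$M\times M$.

{\rm(ii)} Fix any $y\in M$. Give the letter $\a$ the weight $\theta$ if
$\a\ge1$ and $V_\a(y)=0$, and the weight $1$ otherwise. Let $w(I)$ be the
sum of the weights of the letters of $I$. Choose $Z_j=V_{I_j}$,
$1\le j\le n$, forming a basis at $y$ with $\sum w(I_j)$ minimal, and put
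$w_j=w(I_j)$. Then {\rm(1.2)} holds for small $z$, with constants that may
depend on $y$.}

\head{Proof:} (i) By Lemma 4.1 the thresholds are bounded below on $M$. So
$a_\a(\e)\asymp\e$ for $\e$ in any bounded interval, and $D\asymp\rho$.

(ii) We have $w_j\le m_0$. Otherwise $Z_j$ could be exchanged for a bracket
of length at most $m_0$, which would lower the total weight. Hence
$|I_j|\le m$. By Lemma 4.1, $a_I(\e)\asymp\e^{w(I)}$ for $\e\le1$ and
$|I|\le m$. By minimality, the words $I_j$ satisfy the hypothesis of
Lemma 3.2 for all $\e\le1$, with $\mu$ depending only on $y$. Consider the
coordinates $z\mapsto\exp(\sum z_jZ_j)y$ near $y$. For small $\e$, (3.1)
shows that $B_y(\e)$ lies between the boxes $\{|z_j|\le c\e^{w_j}\}$ and
$\{|z_j|\le C\e^{w_j}\}$. It remains to apply Theorem 3.1.
\fin

The uniformity in Theorem 3.1 also describes the passage from one set of
weights to another.

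\head{Example 4.3.} Let $M=S^2\subset\mathbb R^3$, $d=2$ and $V_0\equiv0$.
Let $V_1,V_2$ be the infinitesimal rotations about the first two axes, and
let $y=(\sin b,\cos b,0)$ with $0\le b\le\pi/4$. The vectors $V_1(y)$ and
$V_2(y)$ are normal to the equator, of lengths $\cos b$ and $\sin b$. The
bracket $[V_1,V_2]$ is a rotation about the third axis. Every nonzero
bracket of length at least two contains both letters and equals $\pm V_1$,
$\pm V_2$ or $\pm[V_1,V_2]$. So for $\e\le1$ the set $K_y(\e)$ is a rhombus,
with half-diagonals $\max(a_1\cos b,a_2\sin b)$ across the equator and
$a_1a_2$ along it. Definition 2.1 gives
$$
\ell_1=1,\qquad\ell_2^{1-\theta}=\tan b,\qquad
a_1a_2=\min\big(\e^{1+\theta},\ \e^2/\tan b\big).
$$
Apply Theorem 3.1, and Lemma 3.2 with the words $(1)$ and $(1,2)$. For $x$
on the equator at a small distance $s$ from $y$, we get
$$
T_p(x,y)\asymp s^{2p/(2p+1)}+\sqrt{bs},
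$$
uniformly in $b$. By contrast, the classical ball-box theorem gives
$\rho(x,y)\asymp\sqrt s$ for all $b$. This is the order of the minimal time
for $\dot x=u_1V_1+u_2V_2$ with $|u_1|,|u_2|\le1$. At $b=0$, noise needs only
a mean time of order $s^{2/3}$. Note also that the generator
$\frac12(V_1^2+V_2^2)$ is invariant under rotations about the third axis. So
even the order of magnitude of $T_p$ is not determined by the uncontrolled
diffusion.
\medskip

Finally, let $V_0\equiv0$, $p=1$ and $U=\{e_1,\dots,e_d\}$. The H-J-B
equation of the minimal mean time problem, away from the target, is
$$
1+\frac12\min_{1\le\a\le d}V_\a^2u=0. \eqno(4.1)
$$
Let $\mathcal C$ be the set of continuous functions $u$ on $M$ such that
$$
t\mapsto u(e^{tV_\a}x)+t^2\quad
\mbox{is convex for all $x\in M$ and $1\le\a\le d$.}
$$
By the characterization of semiconvexity in \cite{BD}, applied to each field
separately, these are the continuous viscosity subsolutions of (4.1) on all
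of $M$. We use only the definition by convexity.

\head{Theorem 4.4.} {\it Let $V_1,\dots,V_d$ satisfy {\rm(A1)}, and define
$S$ and $D$ with $V_0\equiv0$ and $p=1$. Then, for all $x,y\in M$,
$$
\max_{u\in\mathcal C}\,\big(u(x)-u(y)\big)=S(x,y)\asymp D(x,y).
$$
The maximum is attained by $u=S(\cdot,y)$.}

\head{Proof:} A noise move with interval $(-r,r')$ has mean duration
$E\s=rr'$. Hence a continuous function $u$ belongs to $\mathcal C$ if and
only if
$$
u(x)\le E\s+Eu(X_\s) \eqno(4.2)
$$
for every noise move from every point $x$. Iterate (4.2) along the first $k$
moves of a plan from $x$ to $y$, and let $k\to\infty$. As $u$ is bounded, we
get $u(x)-u(y)\le S(x,y)$. Conversely, $S(\cdot,y)$ vanishes at $y$ and
satisfies (4.2) by (2.4). It is continuous by Lemma 2.2 and the triangle
inequality. The comparison with $D$ is Theorem 3.1.
\fin

\head{Remark 4.5.} When the fields have no zeros, Theorems 4.2 and 4.4 show
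that the Carnot--Carath\'eodory Lipschitz bound for $\mathcal C$ is sharp at
every pair of points. Near a zero it need not be. In Example 4.3 with $b=0$,
every $u\in\mathcal C$ satisfies $|u(x)-u(y)|\le C\dist(x,y)^{2/3}$ for all
$x$, and the exponent cannot be raised. The Carnot--Carath\'eodory bound
gives only the exponent $1/2$. The upper estimate applies in particular to
continuous functions on $M$ that are semiconvex along all constant
combinations of the fields, which is the notion used in \cite{BD}.

\begin{thebibliography}{00}

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, A Comprehensive
Introduction to Sub-Riemannian Geometry, \emph{Cambridge University Press,
2020.}

\bibitem{AGY} J. Az\'ema, R. F. Gundy and M. Yor, Sur l'int\'egrabilit\'e
uniforme des martingales continues, \emph{S\'eminaire de Probabilit\'es XIV,
Lecture Notes in Math. 784 (1980), 53--61.}

\bibitem{BD} M. Bardi and F. Dragoni, Convexity and semiconvexity along
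vector fields, \emph{Calc. Var. Partial Differential Equations 42 (2011),
405--427.}

\bibitem{E} K. Elamvazhuthi, Noise-induced navigation in non-convex domains
and compact manifolds, \emph{arXiv:2610.10949.}

\bibitem{GL} D. Gao and Q. L\"u, Dynamic programming principle for
stochastic control problems on Riemannian manifolds,
\emph{arXiv:2507.01407.}

\bibitem{JK} V. Jurdjevic and I. Kupka, Polynomial control systems,
\emph{Math. Ann. 272 (1985), 361--368.}

\bibitem{MS} V. Magnani and M. Scienza, Regularity estimates for convex
functions in Carnot--Carath\'eodory spaces, \emph{arXiv:1206.3070.}

\bibitem{MSV} A. Mandelbaum, L. A. Shepp and R. J. Vanderbei, Optimal
switching between a pair of Brownian motions, \emph{Ann. Probab. 18 (1990),
1010--1033.}

\bibitem{NSW} A. Nagel, E. M. Stein and S. Wainger, Balls and metrics
defined by vector fields I: Basic properties, \emph{Acta Math. 155 (1985),
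103--147.}

\bibitem{S} L. Simon, Schauder estimates by scaling, \emph{Calc. Var.
Partial Differential Equations 5 (1997), 391--403.}

\bibitem{SS} B. Stovall and B. Street, Coordinates adapted to vector fields:
canonical coordinates, \emph{Geom. Funct. Anal. 28 (2018), 1780--1862;
arXiv:1709.04528.}

\bibitem{TW} T. Tao and J. Wright, $L^p$ improving bounds for averages along
curves, \emph{J. Amer. Math. Soc. 16 (2003), 605--638.}

\bibitem{Z} X. Zhu, The optimal control related to Riemannian manifolds and
the viscosity solutions to H-J-B equations, \emph{arXiv:1001.2820.}

\end{thebibliography}
\end{document}
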